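# On the Hardness of Deciding Stability of the Slotted-Aloha Protocol with a Finite Number of Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that deciding whether buffered slotted Aloha is stable is #P-hard under polynomial-time Turing reductions. The model is the standard one, with a single collision channel, fixed attempt probabilities, and independent Bernoulli, Poisson or geometric arrivals. The number $J$ of queues is part of the input, and the parameters are rational numbers written in binary. Hence, unless P = NP, no necessary and sufficient condition for stability can be evaluated in polynomial time. We also prove an obstruction that needs no complexity assumption. For all large $J$, some two-dimensional section of the stability region cannot be described to relative accuracy $2^{-J^6}$ by polynomial inequalities whose degrees sum to less than $2^{J/3}$. Both results come from a light-traffic coefficient of the stability boundary that encodes the number of solutions of a subset-sum problem. The hard instances have exponentially small rates and one attempt probability exponentially close to one. They require exponentially fine accuracy, so efficient coarse approximation is not excluded.

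## 1 Introduction

Slotted Aloha with $J$ buffered stations is the simplest model of random multiple access. Station $j$ receives packets at rate $\lambda_j$ and, whenever it holds one, transmits with a fixed probability $p_j$. A packet leaves only if no other station transmits in the same slot. Since 1979, the central question about this model has been to find a usable necessary and sufficient condition on $(p,\lambda)$ for the queues to be stable.

Tsybakov and Mikhailov [1] answered the question for $J=2$. Rao and Ephremides [2] used dominant systems to obtain sufficient conditions for larger $J$. Szpankowski [3] characterized the region for every $J$, up to its boundary, through stationary probabilities of smaller systems. These probabilities can be evaluated for $J=3$ with Bernoulli arrivals, but no formula for them is known in general. Borst, Jonckheere and Leskelä [4] extended this kind of characterization to other coupled queues.

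Other work has produced bounds and approximations. Luo and Ephremides [5] obtained inner and outer bounds by ranking the queues. Kompalli and Mazumdar [6] generalized a Foster-Lyapunov criterion of Rosberg [7] and derived a sufficient condition that is linear in the rates. Their aim was to avoid the joint stationary statistics, which they describe as very hard to compute. Bordenave, McDonald and Proutière [8] gave an explicit mean-field region that becomes exact for large populations of small users.

This leaves open whether the difficulty lies in the methods or in the problem. Stability is undecidable for general constrained random walks [9] and for certain multiclass priority networks [10]. Those proofs design transition rules that simulate a counter machine. Aloha offers no such freedom, since its dynamics are fixed and monotone and each queue has only two parameters. Blocking probabilities in loss networks are #P-hard to compute [11], but that proof uses the network topology and a product form, and Aloha has neither. We know of no earlier hardness result for the stability of single-channel Aloha with fixed attempt probabilities.

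The main contribution of this paper is to show that the difficulty lies in the problem. Theorem 3.1 states that deciding stability is #P-hard when $J$ is part of the input and the parameters are written in binary. This remains true if arbitrary answers are allowed exponentially close to the boundary. Under standard complexity assumptions, it rules out efficiently computable exact conditions. It also rules out a complete pair of efficiently checkable Lyapunov-type tests, one for stability and one for transience. Theorem 3.2 is unconditional: an algebraic description of the region with exponentially fine accuracy must have exponential size, even when only two rates vary.

The construction uses $n$ lightly loaded queues and one aggressive queue, which we call the probe. When a set $S$ of light queues is occupied, the probe is overloaded if a weighted sum over $S$ exceeds a target. An overloaded probe may seize the channel and hold those packets for a very long time. These rare events dominate one coefficient in the light-traffic expansion of the capacity left to a further queue. That coefficient can be recovered from stability queries, and it determines the number of subsets with a prescribed sum.

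The paper has two main parts. Section 2 gives a light-traffic expansion with an explicit remainder under a Foster-Lyapunov condition. Section 3 states the results for Aloha and proves them with this expansion. Section 4 concludes.

## 2 Light-Traffic Expansions under a Foster-Lyapunov Condition

Let $\mathcal X$ be a countable set with a distinguished state $o$. Signed measures $\nu$ are row vectors and functions $f$ are column vectors, so that $\nu f=\sum_x\nu(x)f(x)$. For a weight $W\ge1$ with $W(o)=1$ and a kernel $A$, put

$$\|\nu\|_W=\sum_x|\nu(x)|W(x),\qquad \|A\|_W=\sup_x\frac{\|A(x,\cdot)\|_W}{W(x)} .$$

For a stochastic kernel $P$, write $\Delta V=PV-V$ for the drift of $V$, and let $\tau=\min\{t\ge0:X^t=o\}$. If $\pi$ is the stationary law of $P$, define

$$G(x,y)=\mathsf E_x\sum_{t<\tau}\mathbb I\{X^t=y\},\qquad \nu H=\nu G-(\nu G\mathbf 1)\,\pi .$$

**Theorem 2.1** *Let $m\ge1$ and $K\ge1$, and let $P^{(\epsilon)}$, $0\le\epsilon\le\epsilon_0$, be stochastic kernels satisfying the following.*

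**Assumption 2.1** *Each $P=P^{(\epsilon)}$ has $\|P\|_W\le K$ and $\Delta W(x)\le-W(x)/K$ for $x\ne o$.*

**Assumption 2.2** *There are kernels $P_0=P^{(0)},P_1,\dots,P_m$, with $P_i\mathbf 1=0$ and $\|P_i\|_W\le K$ for $i\ge1$, such that*

$$\Big\|P^{(\epsilon)}-\sum_{i=0}^{j}\epsilon^iP_i\Big\|_W\le K\epsilon^{j+1},\qquad 0\le j\le m .$$

*Let $\pi^{(\epsilon)}$ be the stationary law of $P^{(\epsilon)}$. Put $\pi_0=\pi^{(0)}$, let $H_0$ be the operator $H$ of $P_0$, and define*

$$\nu_j=\sum_{i=1}^{j}\pi_{j-i}P_i,\qquad \pi_j=\nu_jH_0,\qquad 1\le j\le m. \tag{1}$$

*Then*

$$\Big\|\pi^{(\epsilon)}-\sum_{j=0}^m\epsilon^j\pi_j\Big\|_W\le(2K)^{4m+6}\epsilon^{m+1}.$$

Expansions of this type are classical; see [12], [13] and [14]. We include the proof because we need the dependence of the remainder on $K$ and $m$.

### 2.1 The Inverse of $I-P$

**Lemma 2.1** *Let $P$ satisfy Assumption 2.1. Then $P$ has a unique stationary law $\pi$, with $\|\pi\|_W\le2K^2$ and $\|H\|_W\le3K^3$. If $\|\nu\|_W<\infty$ and $\nu\mathbf 1=0$, then*

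$$\nu H(I-P)=\nu=\nu(I-P)H .$$

*Proof:* The drift condition gives $\|G\|_W\le\sum_{t\ge0}(1-1/K)^t=K$. Thus $o$ is reached in finite mean time from every state, and the unique stationary law is

$$\pi=(\delta_o+\delta_oPG)/Z,\qquad Z=1+\delta_oPG\mathbf 1\ge1. \tag{2}$$

The two norm bounds follow. Telescoping up to time $\tau$ gives $\delta_xG(I-P)=\delta_x-\delta_o$, which proves the first identity. A first-step decomposition and (2) give $\nu(I-P)G=\nu-Z\nu(o)\pi$. Subtracting the total mass times $\pi$ proves the second. ∎

**Corollary 2.1** *If $P$ and $P'$ both satisfy Assumption 2.1, then $\|\pi-\pi'\|_W\le6K^5\|P-P'\|_W$.*

*Proof:* By Lemma 2.1, $\pi-\pi'=(\pi-\pi')(I-P')H'=\pi(P-P')H'$. ∎

### 2.2 Proof of Theorem 2.1

*Proof:* For $j\ge1$, both $\nu_j$ and $\pi_j$ have total mass zero, and $\pi_j(I-P_0)=\nu_j$. Also $\|\pi_j\|_W\le3K^4\sum_{i<j}\|\pi_i\|_W$, so

$$\sum_{j=0}^m\|\pi_j\|_W\le2K^2(4K^4)^m .$$

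The measure $\tilde\pi=\sum_{j\le m}\epsilon^j\pi_j$ has mass one. By (1), all terms of order at most $m$ cancel in $\tilde\pi(P^{(\epsilon)}-I)$, leaving

$$\tilde\pi(P^{(\epsilon)}-I)=\sum_{j=0}^m\epsilon^j\pi_j\Big(P^{(\epsilon)}-\sum_{i=0}^{m-j}\epsilon^iP_i\Big).$$

This has norm at most $2K^3(4K^4)^m\epsilon^{m+1}$. By Lemma 2.1, $\pi^{(\epsilon)}-\tilde\pi$ is its image under the operator $H$ of $P^{(\epsilon)}$. That operator has norm at most $3K^3$, which gives the bound. ∎

## 3 Hardness of the Stability Problem for the Slotted-Aloha Protocol

Section 3.1 gives the model and the main results. Section 3.2 describes the hard instances and their dominant system, and Section 3.3 evaluates the light-traffic coefficients. Sections 3.4 and 3.5 prove the two theorems, and Section 3.6 discusses their scope.

### 3.1 Model and Main Results

The system $\mathcal S_1$ has $J$ queues with infinite buffers. In slot $t$, queue $j$ draws an attempt variable $Y_j^t\in\{0,1\}$ with mean $p_j\in(0,1)$ and receives $\Lambda_j^t$ packets with mean $\lambda_j\in(0,1)$. These variables are independent across queues and slots and of each other. Write $\bar p_j=1-p_j$. The queue lengths evolve as

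$$Q_j^{t+1}=Q_j^t+\Lambda_j^t-Y_j^t\,\mathbb I\{Q_j^t>0\}\prod_{k\ne j}\big(1-Y_k^t\,\mathbb I\{Q_k^t>0\}\big). \tag{3}$$

We fix one of three arrival laws, given by $\mathsf E z^{\Lambda_j^t}=\phi(\lambda_j(1-z))$ with

$$\phi(u)=1-u\ \ \text{(Bernoulli)},\qquad \phi(u)=e^{-u}\ \ \text{(Poisson)},\qquad \phi(u)=\frac1{1+u}\ \ \text{(geometric)}.$$

The chain (3) is irreducible and aperiodic. We call it *stable* if it is positive recurrent.

For $\lambda\in(0,\frac12]^J$ and $0<\delta<\frac12$, call $(p,\lambda)$ *$\delta$-stable* if the system with rates $(1+\delta)\lambda$ is stable. Call it *$\delta$-unstable* if the system with rates $(1-\delta)\lambda$ is transient. The recursion (3) is monotone in the state and in the arrivals. Hence a $\delta$-stable system is stable and a $\delta$-unstable system is transient.

**Definition 3.1** *The input of* ALOHA-STABILITY *consists of $J$ and rational $p$, $\lambda$, $\delta$, written in binary. The answer must be "stable" if $(p,\lambda)$ is $\delta$-stable and "unstable" if it is $\delta$-unstable. Otherwise either answer is allowed.*

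Any exact test for stability solves this problem, as does any test that is exact off the boundary of the stability region.

**Theorem 3.1** *For each of the three arrival laws,* ALOHA-STABILITY *is #P-hard under polynomial-time Turing reductions.*

**Corollary 3.1** *For each of the three arrival laws, the following hold.*

(i) *Unless* P = NP*, no polynomial-time algorithm solves* ALOHA-STABILITY.

(ii) *Under the exponential time hypothesis, no algorithm solves it in time $2^{o(J)}$ times a polynomial in the input length.*

(iii) *Consider any polynomial-time verifier of certificates of stability and of transience that never accepts a false claim. Unless* NP = coNP*, it is impossible that all $\delta$-stable and all $\delta$-unstable inputs have accepted certificates of polynomial length.*

**Theorem 3.2** *Fix one of the three arrival laws, let $J$ be sufficiently large, and put $\delta=2^{-J^6}$. One can fix $p$ and all but two of the arrival rates so that the following holds in the plane of the remaining two rates. Let $\mathcal A$ be a Boolean combination of sign conditions on real polynomials whose degrees sum to $D$. If $\mathcal A$ contains every $\delta$-stable point of $(0,\frac12]^2$ and no $\delta$-unstable point, then $D\ge2^{J/3}$.*

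### 3.2 The Hard Instances and Their Dominant System

Fix integers $n\ge m\ge1$ and $a_1,\dots,a_n\ge0$. For $S\subseteq\{1,\dots,n\}$, write $a(S)=\sum_{k\in S}a_k$, and define

$$F(T)=\sum_{|S|=m}\big(a(S)-T\big)^+ .$$

Set

$$B=1+\sum_ka_k,\qquad L=n+\lceil\log_2B\rceil,\qquad \eta=2^{-L^3},\qquad q=\eta^4,\qquad \beta=2^{-m-1}.$$

**Convention.** From now on, $O(y)$ denotes a quantity of absolute value at most $2^{CL^2}|y|$, where $C$ is an absolute constant. We assume that $L$ exceeds a suitable absolute constant. In particular, $O(\eta)$ is negligible compared with $2^{-C'L^2}$ for each fixed $C'$.

The system has $J=n+2$ queues. For real $T$ with $|T|\le2B$ and for $0<\epsilon\le\eta^6$, its parameters are:

| Queue | Attempt probability | Arrival rate |
|---|---|---|
| probe $0$ | $p_0=1-q$ | $\lambda_0=\beta(1-\eta T)$ |
| item $k$, $1\le k\le n$ | $p_k=(1+\eta a_k)/2$ | $\epsilon$ |
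| test queue $*$ | $p_*=1/2$ | $\lambda_*$ |

Let $\mathcal S_2$ be the dominant system in which the test queue sends dummy packets when it is empty. In $\mathcal S_2$, the vector $X^t=(Q_0^t,\dots,Q_n^t)$ is a Markov chain on $\mathcal X=\mathbb Z_+^{n+1}$. Denote its kernel by $P^{(\epsilon)}$ and its empty state by $o$.

For a state $x$, let $S=S(x)$ be the set of nonempty item queues. Call $\operatorname{lev}(x)=x_1+\dots+x_n$ the *level* of $x$, and put $|x|=x_0+\operatorname{lev}(x)$. Define

$$w(S)=\prod_{k\in S}\bar p_k,\qquad \mu(S)=\tfrac12p_0w(S),\qquad r(S)=\tfrac12\sum_{k\in S}p_k\,w(S\setminus\{k\}).$$

If $x_0>0$, a probe packet departs with probability $\mu(S)$ and an item packet departs with probability $q\,r(S)$. If $x_0=0$, an item packet departs with probability $r(S)$. We have $r(S)\le\frac12$ and $w(S)\ge2^{-|S|}(1-\eta B)$. Since $p_k\ge\bar p_k$, we also have $r(S)\ge w(S)/2\ge\mu(S)$ for $S\ne\emptyset$.

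Let $E_k$ be the kernel that adds one packet to queue $k$, and let $P_0$ be the kernel of $X$ without item arrivals. Then

$$P^{(\epsilon)}=P_0\prod_{k=1}^n\phi\big(\epsilon(I-E_k)\big)=\sum_{i\ge0}\epsilon^iP_i . \tag{4}$$

**Lemma 3.1** *Put $V(x)=x_0+\eta^{-5}\operatorname{lev}(x)$ and $W=\exp(\eta^{11}V)$. Assumptions 2.1 and 2.2 hold with $K=\eta^{-12}$ and $\epsilon_0=\eta^6$. They still hold if $\lambda_0$ is replaced by any number in $(0,\frac13]$.*

*Proof:* If $S\ne\emptyset$, an item packet departs with probability at least $q2^{-n-2}$. Hence

$$\Delta V\le\tfrac13+n\eta-2^{-n-2}/\eta\le-\tfrac18 .$$

If $S=\emptyset$ and $x_0>0$, then $\Delta V\le\frac13+n\eta-p_0/2\le-\frac18$.

The increment of $V$ is at most $\eta^{-5}(1+\Lambda)$ in absolute value, where $\Lambda$ is the total number of arrivals to queues $0,\dots,n$. Since $\phi(-u)\le1/(1-u)$ for $0\le u<1$, we have $\mathsf E2^{\Lambda}\le2$. The inequality $e^y\le1+y+y^2e^{|y|}$ now gives, for $x\neq o$,

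$$P^{(\epsilon)}W(x)/W(x)\le1-\eta^{11}/8+O(\eta^{12})\le1-\eta^{12}.$$

Also $\|P^{(\epsilon)}\|_W\le2$. This proves Assumption 2.1.

The Taylor coefficients of $\phi$ are at most one in absolute value, and $\|I-E_k\|_W\le3$. Hence $\|P_i\|_W\le2(3n)^i$. Moreover $P_i\mathbf 1=0$ for $i\ge1$, because $(I-E_k)\mathbf 1=0$. Summing the tail of (4) proves Assumption 2.2. ∎

Let $\Theta=\Theta(T,\epsilon)$ be the stationary probability that, in $\mathcal S_2$, the test queue attempts and every other queue is silent:

$$\Theta=\tfrac12\,\pi^{(\epsilon)}\big[w(S)\big(1-p_0\mathbb I\{x_0>0\}\big)\big].$$

The stationary mean drift of $x_0$ is zero, so $\lambda_0=\frac12p_0\,\pi^{(\epsilon)}[w(S)\mathbb I\{x_0>0\}]$. Therefore

$$\Theta=\tfrac12-\lambda_0-\tfrac12\,\pi^{(\epsilon)}f,\qquad f(x)=1-w(S(x)). \tag{5}$$

We will work at the scales

$$\epsilon_1=\eta^{131m},\qquad \gamma=\epsilon_1^m .$$

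The first part of the next lemma is the dominance and indistinguishability argument of [2] and [3].

**Lemma 3.2** *The system $\mathcal S_1$ is stable if $\lambda_*<\Theta$ and transient if $\lambda_*>\Theta$. Suppose also that $\epsilon\le(m+1)\epsilon_1$, $\lambda_*\le\frac12$ and $\delta\le\epsilon_1^{m+1}$. Then $\mathcal S_1$ is $\delta$-stable if $\lambda_*\le\Theta-\gamma$ and $\delta$-unstable if $\lambda_*\ge\Theta+\gamma$.*

*Proof:* Drive both systems with the same attempts and arrivals. By induction on $t$, the queues of $\mathcal S_2$ dominate those of $\mathcal S_1$ if they do so initially. In $\mathcal S_2$,

$$Q_*^{t+1}=(Q_*^t-\xi^t)^++\Lambda_*^t,$$

where $\xi^t$ indicates that the test queue attempts and all others are silent. When $X$ is stationary, $(\xi^t,\Lambda_*^t)$ is a stationary ergodic sequence with mean $(\Theta,\lambda_*)$.

If $\lambda_*<\Theta$, Loynes' theorem [15] shows that $Q_*^t$, started from zero, is tight. Then the irreducible chain $\mathcal S_1$, started empty, is tight and hence positive recurrent.

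If $\lambda_*>\Theta$, then $\sum_{s<t}(\Lambda_*^s-\xi^s)\to\infty$ almost surely. Start both systems in the same state with $Q_*^0$ large. With positive probability, $Q_*^t$ never vanishes in $\mathcal S_2$ and tends to infinity. The two systems coincide on this event, so $\mathcal S_1$ is transient.

Finally, multiply all rates by $1\pm\delta$. Lemma 3.1 and the argument above still apply. The kernel of $X$ changes by $O(\delta)$ in $W$-norm, as its arrival factor is $\prod_{k=0}^n\phi(\lambda_k(I-E_k))$. By (5) and Corollary 2.1, $\Theta$ changes by $O(\eta^{-60}\delta)\le\gamma/2$. The rate $\lambda_*$ changes by at most $\delta<\gamma/2$, which proves the last claim. ∎

The following description of $\Theta$ is the central step of the paper.

**Proposition 3.1** *There are functions $c_1(T),\dots,c_m(T)$ such that, for $|T|\le2B$ and $0<\epsilon\le(m+1)\epsilon_1$,*

$$\Theta(T,\epsilon)=\tfrac12-\lambda_0-\tfrac12\sum_{j=1}^mc_j(T)\epsilon^j+O(\gamma). \tag{6}$$

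*They have the following properties.*

(i) *There is a number $\Gamma$, depending only on $n$, $m$ and the arrival law, with $2^{-m}m^{-2}\le\Gamma=O(1)$ and*

$$c_m(T)=\eta^{-3}\big(\Gamma F(T)+O(\eta)\big). \tag{7}$$

(ii) *For $j<m$, the function $c_j$ is analytic and $O(1)$, and its derivative of order $R=262m^2$ is $O(\gamma)$.*

*Moreover, $\frac15\le\Theta\le\frac12-\frac\beta2$.*

### 3.3 The Light-Traffic Coefficients

In this section all drifts and expectations, and the kernel $G$, refer to $P_0$. Let $\nu_j$ and $\pi_j$ be given by (1). The kernel $P_i$ raises the level by at most $i$, while $G$ never raises it. Also $\pi_0$ is supported on level zero. Hence $\nu_j$ and $\pi_j$ are supported on levels at most $j$.

Write $\theta=(p_0,\dots,p_n,\lambda_0)$, and consider the symmetric point $\theta^\circ=(1,\frac12,\dots,\frac12,\beta)$. Our parameters satisfy $|\theta-\theta^\circ|_\infty\le2B\eta$. The set

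$$\mathcal X_0=\{x:|S(x)|\le m-1\}$$

is closed under $P_0$. In every state of $\mathcal X_0\setminus\{o\}$, some packet departs with probability at least $\mu(S)\ge\frac32\lambda_0$. This holds both at $\theta$ and at $\theta^\circ$. With $U(x)=(5/4)^{|x|}$, it follows that on $\mathcal X_0\setminus\{o\}$

$$\Delta|x|\le-\frac{\lambda_0}2,\qquad \frac{P_0U}{U}\le\frac{1-0.3\lambda_0}{1-0.25\lambda_0}\le1-\frac{\lambda_0}{20}. \tag{8}$$

These bounds do not deteriorate as $q\to0$. The first lemma uses this to show that the lower-order terms are regular.

**Lemma 3.3** *There is a radius $\varrho\ge2^{-Cn}$, with $C$ absolute, such that $\pi_0,\dots,\pi_{m-1}$ and $\nu_1,\dots,\nu_m$ extend analytically to the complex polydisc $|\theta-\theta^\circ|_\infty\le\varrho$. Their $U$-norms there are $O(1)$.*

*Proof:* The kernel $P_0(\theta)$ is a polynomial in $p$ multiplied by $\phi(\lambda_0(I-E_0))$, and $\|I-E_k\|_U\le9/4$. It is therefore analytic on the polydisc of radius $1/8$, with $U$-norm at most $2^{Cn}$. Here and below in this proof, $C$ may increase from line to line.

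Let $\tilde P(\theta)$ be the restriction of $P_0(\theta)$ to $\mathcal X_0\setminus\{o\}$. By (8), $\|\tilde P(\theta^\circ)\|_U\le1-\beta/20$. By Cauchy's estimate, $\|\tilde P(\theta)\|_U\le1-\beta/40$ on a polydisc of radius $2^{-Cn}$. There, the restriction of $G$ to $\mathcal X_0$, given by $\sum_t\tilde P(\theta)^t$, is analytic with norm at most $40/\beta$.

The number $Z$ in (2) is then analytic and bounded by $2^{Cn}$, and $Z(\theta^\circ)\ge1$. After shrinking the radius by another factor $2^{Cn}$, we have $|Z|\ge\frac12$. Thus $\pi_0$, and $H_0$ acting on measures on $\mathcal X_0$, are analytic with norms at most $2^{Cn}$.

Finally, $\|P_i\|_U\le2^{Cn}(3n)^i$ by (4). The measures in the statement are built from (1) by applying $H_0$ only to $\nu_1,\dots,\nu_{m-1}$, which are supported in $\mathcal X_0$. There are at most $m\le n$ steps, so all the norms are at most $2^{Cn^2}$. ∎

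Let $\nu_j^\circ$ and $\pi_j^\circ$ denote the values at $\theta^\circ$. We write $(\ell,\mathbf 1_S)$ for the state with $\ell$ packets at the probe and exactly one packet at each item queue in $S$.

**Lemma 3.4** *If $|S|=m$, then the numbers $\nu_m^\circ(\ell,\mathbf 1_S)$ are nonnegative, do not depend on $S$, and satisfy $\sum_\ell\nu_m^\circ(\ell,\mathbf 1_S)\ge2^{-m}$.*

*Proof:* They do not depend on $S$ because the items are exchangeable at $\theta^\circ$.

We show by induction that $\nu_j^\circ\ge0$ on level $j$ for $1\le j\le m$, and that $\pi_j^\circ\ge\nu_j^\circ$ on level $j$ for $1\le j<m$. The induction starts from $\pi_0^\circ\ge0$.

In $\nu_j^\circ=\sum_i\pi_{j-i}^\circ P_i$, level $j$ can be reached only from level $j-i$, with no item departure and $i$ item arrivals. By (4), the weights of these arrivals come from the coefficient of $\epsilon^i$ in $\prod_k\phi(-\epsilon E_k)$. They are nonnegative, because $\phi(-u)$ has nonnegative Taylor coefficients. Hence $\nu_j^\circ\ge0$ on level $j$. On that level $\pi_j^\circ=\nu_j^\circ G$, and only level $j$ of $\nu_j^\circ$ contributes. Since $G\ge0$ and $G(x,x)\ge1$ for $x\ne o$, we get $\pi_j^\circ\ge\nu_j^\circ$ there.

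Now keep only the term $i=1$. The linear coefficient of $\phi(-u)$ is one, and an item packet departs with probability at most $\frac12$. So for $|S'|=j$ and $k\in S'$,

$$\sum_\ell\nu_j^\circ(\ell,\mathbf 1_{S'})\ge\tfrac12\sum_\ell\pi_{j-1}^\circ(\ell,\mathbf 1_{S'\setminus\{k\}}).$$

Iterating down to $\pi_0^\circ$, which has mass one, gives the bound. ∎

Next we evaluate $h=Gf$ at the states where the probe is nearly critical. Define $\kappa$ by

$$1/\phi(y)=1+y+\kappa y^2+\cdots .$$

Thus $\kappa=1,\frac12,0$ for the three laws. Put

$$v=\beta-\kappa\beta^2\ge\tfrac34\beta,\qquad g(\ell)=\frac{(1-2^{-m})(m\ell+1-m\beta)}{m^2v}.$$

Since $\beta\le\frac14$ and $m\beta\le\frac14$, we have $g(\ell)\ge m^{-2}$.

**Lemma 3.5** *For $x\in\mathcal X_0$, we have $0\le h(x)\le2|x|/\lambda_0$. For $|S|=m$, uniformly in $\ell\ge0$,*

$$q\,h(\ell,\mathbf 1_S)=\eta\,\big(a(S)-T\big)^+g(\ell)+O\big(\eta^2(1+\ell)^2\big).$$

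*Proof:* The first claim follows from $0\le f\le1$ and the first inequality in (8).

For the second, write $\mu=\mu(S)$, $r=r(S)$ and $d=\lambda_0-\mu$. Then

$$d=\beta\eta\,(a(S)-T)+O(\eta^2),\qquad r=m\beta+O(\eta).$$

Start the chain at $(\ell,\mathbf 1_S)$, and let $\sigma$ be its entrance time into $\mathcal X_0$. This is the time just after the first item departure. Each slot before $\sigma$ has probability at least $qr$ of such a departure, so $\mathsf E\sigma<\infty$. Let $N_0$ and $N_+$ be the expected numbers of times $t<\sigma$ with $X_0^t=0$ and with $X_0^t>0$, respectively. Counting item departures and summing the drift of the probe give

$$rN_0+qrN_+=1,\qquad \mathsf EX_0^\sigma=\ell+\lambda_0N_0+dN_+ . \tag{9}$$

To find $N_0$, we look for $u\in(0,1)$ such that

$$\phi(\lambda_0u)\Big(1-\mu-qr+\frac{\mu}{1-u}\Big)=1. \tag{10}$$

Equation (10) is equivalent to $u\psi(u)=qr$, where

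$$\psi(u)=\frac{\mu}{1-u}-\frac{1/\phi(\lambda_0u)-1}{u}.$$

Put $u_0=d^+/v=O(\eta)$. Uniformly for $0\le u\le u_0+\eta$, Taylor expansion gives $\psi(u)=vu-d+O(\eta^2)$. We can therefore choose $b\ge1$ with $b=O(1)$ such that:

- at $u=u_0+b\eta^2$, we have $\psi(u)\ge\eta^2$, and so $u\psi(u)\ge\eta^4\ge qr$;
- at $u=(u_0-b\eta^2)^+$, we have $u\psi(u)\le0$.

Hence (10) has a positive root

$$u=\frac{\beta\eta}{v}\big(a(S)-T\big)^++O(\eta^2). \tag{11}$$

Consider the bounded process $M^t=(1-u)^{X_0^t}\mathbb I\{t<\sigma\}$. By (10), it has zero drift when $t<\sigma$ and $X_0^t>0$. When $t<\sigma$ and $X_0^t=0$, its drift is $(1-r)\phi(\lambda_0u)-1$. Summing the drifts gives

$$N_0=\frac{(1-u)^\ell}{1-(1-r)\phi(\lambda_0u)} .$$

The denominator equals $r+(1-r)\lambda_0u+O(u^2)$. By (9),

$$qN_+=\frac{1-rN_0}{r}=\frac ur\Big(\ell+\frac{(1-r)\lambda_0}{r}\Big)+O\big(u^2(1+\ell)^2\big).$$

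Substituting (11), $r=m\beta+O(\eta)$ and $\lambda_0=\beta+O(\eta)$, we obtain

$$qN_+=\eta\,\big(a(S)-T\big)^+\,\frac{m\ell+1-m\beta}{m^2v}+O\big(\eta^2(1+\ell)^2\big). \tag{12}$$

By the strong Markov property,

$$h(\ell,\mathbf 1_S)=(1-w(S))(N_0+N_+)+\mathsf Eh(X^\sigma).$$

Here $1-w(S)=1-2^{-m}+O(\eta)$ and $qN_0\le q/r=O(\eta^4)$. Since $d=O(\eta)$, equations (9) and (12) give $q\,\mathsf EX_0^\sigma=O(\eta^2(1+\ell)^2)$. The first claim of the lemma then gives the same bound for $q\,\mathsf Eh(X^\sigma)$. The result follows from (12). ∎

*Proof of Proposition 3.1:* Put $c_j=\pi_jf$. Since $f$ vanishes on level zero, $c_0=0$. By Lemma 3.1 and Theorem 2.1, the error in expanding $\pi^{(\epsilon)}f$ is at most

$$(2\eta^{-12})^{4m+6}\epsilon^{m+1}\le\eta^{-130m}(m+1)^{m+1}\epsilon_1\gamma=O(\gamma).$$

With (5), this proves (6).

For (i), $\pi_0f=0$ gives $c_m=\nu_mh$. The support of $\nu_m$ consists of states in $\mathcal X_0$ and states $(\ell,\mathbf 1_S)$ with $|S|=m$. Since $\|\nu_m\|_U=O(1)$, Lemma 3.5 yields

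$$q\,c_m=\eta\sum_{|S|=m}\big(a(S)-T\big)^+\sum_\ell\nu_m(\ell,\mathbf 1_S)g(\ell)+O(\eta^2).$$

By Lemma 3.3 and Cauchy's estimate, $\|\nu_m-\nu_m^\circ\|_U=O(\eta)$. So (7) holds with

$$\Gamma=\sum_\ell\nu_m^\circ(\ell,\mathbf 1_S)\,g(\ell).$$

This number does not involve $a$ or $T$. By Lemmas 3.3 and 3.4, it does not depend on $S$ and satisfies the stated bounds.

For (ii), the variable $T$ enters only through $\lambda_0=\beta(1-\eta T)$. By Lemma 3.3 and Cauchy's estimate, for $j<m$,

$$|c_j^{(R)}(T)|\le O(1)\,(2R\eta/\varrho)^R=O(\eta^{R/2})=O(\gamma).$$

Finally, (5) gives $\Theta\le\frac12-\lambda_0\le\frac12-\frac\beta2$. Equation (6) gives $\Theta=\frac12-\beta+O(\eta)\ge\frac15$. ∎

### 3.4 Proof of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1:* Given nonnegative integers $a_1,\dots,a_n$ and a target $T_0$, it is #P-hard to count the subsets $S$ with $a(S)=T_0$. Indeed, counting the solutions of a 3-SAT formula is #P-complete [16]. The textbook reduction to subset sum [17, Section 34.5.5] preserves the number of solutions, using two integers per variable and two per clause.

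We may assume $1\le T_0\le B-1$. We may also assume that $L$ is large, since the remaining cases are finite in number. For each $m$,

$$\#\{S:|S|=m,\ a(S)=T_0\}=F(T_0-1)-2F(T_0)+F(T_0+1).$$

It therefore suffices to compute the integer $F(T)$ for each $1\le m\le n$ and any given integer $T\in[0,B]$. We do this with an oracle for ALOHA-STABILITY, always taking $\delta=\epsilon_1^{m+1}$.

*Step 1.* Fix an integer $T\in[-1,B]$ and $\epsilon=i\epsilon_1$ with $1\le i\le m+1$. Perform a bisection on $\lambda_*\in(0,\frac12)$. By Lemma 3.2, the answer "stable" implies $\lambda_*<\Theta+\gamma$, and the answer "unstable" implies $\lambda_*>\Theta-\gamma$. After $\log_2(1/\gamma)=131m^2L^3$ queries, we know $\Theta(T,\epsilon)$ to within $2\gamma$. Every query has length polynomial in $L$.

*Step 2.* An $m$th difference annihilates polynomials of degree less than $m$. By (6),

$$\sum_{i=0}^m(-1)^{m-i}\binom mi\,\Theta\big(T,(i+1)\epsilon_1\big)=-\tfrac12\,m!\,c_m(T)\,\gamma+O(\gamma).$$

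Step 1 therefore determines $c_m(T)$ up to $O(1)$. By (7), we obtain a rational number

$$\hat c(T)=\Gamma F(T)+O(\eta).$$

*Step 3.* The constant $\Gamma$ is unknown, but it cancels in a ratio. The value

$$F(-1)=\binom{n-1}{m-1}\sum_ka_k+\binom nm\ge1$$

is known. Since $1/\Gamma$, $F(T)$ and $F(-1)$ are all $O(1)$,

$$F(-1)\,\frac{\hat c(T)}{\hat c(-1)}=F(T)+O(\eta).$$

Rounding gives $F(T)$. The whole procedure takes polynomial time. ∎

*Proof of Corollary 3.1:* Part (i) is immediate.

For (ii), the number $J$ of queues in every query is linear in the number of variables plus clauses of the formula. Under the exponential time hypothesis, the sparsification lemma [18] excludes algorithms for 3-SAT that are subexponential in this number.

For (iii), suppose that polynomial-length certificates always exist. Replace the bisection in Step 1 by a nondeterministic guess of two rates $y_-<y_+$ with $y_+-y_-\le4\gamma$. Guess also certificates of stability at $\lambda_*=y_-$ and of transience at $\lambda_*=y_+$. Such a guess exists by Lemma 3.2 and the bounds on $\Theta$. Every accepted guess satisfies $y_-\le\Theta\le y_+$. Thus some computation is accepted, and every accepted computation returns the correct count. This certifies unsatisfiability in polynomial time, so NP = coNP. ∎

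**Remark:** Recovering a count by interpolation is a standard device, going back to Valiant [16]. Dyer and Frieze [19] used it to extract a knapsack count from the volume of a polytope. The new point here is that the Aloha boundary contains such a count, as shown in (7).

### 3.5 Proof of Theorem 3.2

*Proof:* Take

$$n=J-2,\qquad m=\lfloor n/2\rfloor,\qquad R=262m^2,\qquad a_k=2^kR,\qquad \epsilon=\epsilon_1 .$$

The two free rates are $\lambda_0$ and $\lambda_*$. We use the affine coordinates $T$ and $y=\lambda_*$, which do not change degrees. For large $J$ we have $L\le3n$ and $\delta=2^{-J^6}\le\epsilon_1^{m+1}$. Define

$$\tilde\Theta(T)=\sup\{y\in(0,\tfrac12]:(T,y)\in\mathcal A\}.$$

By Lemma 3.2 and the bounds on $\Theta$, we have $|\tilde\Theta(T)-\Theta(T,\epsilon_1)|\le\gamma$ for $|T|\le2B$.

*The function $\tilde\Theta$ oscillates.* Let $\nabla$ be the forward difference in $T$ with unit step. Apply $\nabla^R$ to (6). The affine terms vanish, and the terms with $j<m$ contribute $O(\gamma)$ by Proposition 3.1(ii). Since $2^R=O(1)$, equation (7) gives

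$$\nabla^R\tilde\Theta(T)=-\tfrac12\gamma\eta^{-3}\big(\Gamma\,\nabla^RF(T)+O(\eta)\big). \tag{13}$$

The sums $a(S)$ are distinct multiples of $2R$. Hence the $\binom nm$ intervals

$$I_S=[a(S)-2,\ a(S)+R-1],\qquad |S|=m,$$

are disjoint and lie in $[0,2B]$. For integer $T$, the value $\nabla^2F(T)$ is the number of $m$-element sets with sum $T+1$. As $R$ is even,

$$\nabla^RF(a(S)-1)=1,\qquad \nabla^RF(a(S)-2)=-(R-2).$$

By (13), the corresponding differences of $\tilde\Theta$ have opposite signs. Both use only points of $I_S$. So if $\tilde\Theta$ is analytic on $I_S$, the mean value theorem shows that $\tilde\Theta^{(R)}$ takes both signs on $I_S$.

*A function of low degree cannot oscillate this often.* Adjoin $y$ and $y-\frac12$ to the polynomials defining $\mathcal A$, and put $D'=D+2$. Let $\Phi$ be the product of their distinct irreducible factors that depend on $y$. Call $T$ *exceptional* if it is a root of a factor independent of $y$, or of the resultant of $\Phi$ and $\partial_y\Phi$ with respect to $y$. There are at most $D'^2$ exceptional values.

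Suppose that $I_S$ contains no exceptional value. Over $I_S$, the real roots of $\Phi$ form disjoint analytic branches. Each defining polynomial has constant sign on each branch and on each band between branches. Therefore $\tilde\Theta$ coincides on $I_S$ with one of the branches.

Let $\Psi$, of degree $e$, be the irreducible factor vanishing on this branch. Implicit differentiation gives

$$\tilde\Theta^{(R)}(T)=\frac{N_\Psi(T,\tilde\Theta(T))}{\big(\partial_y\Psi(T,\tilde\Theta(T))\big)^{2R-1}},$$

where $N_\Psi$ is a polynomial of degree at most $2Re$ that depends only on $\Psi$ and $R$. Since $\tilde\Theta^{(R)}$ takes both signs, $\Psi$ does not divide $N_\Psi$, and they have a common zero over $I_S$. By Bézout's theorem they have at most $2Re^2$ common zeros in all. Summing over the factors $\Psi$, at most $2RD'^2$ of the intervals $I_S$ contain no exceptional value.

Combining the two counts,

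$$\frac{2^n}{n+1}\le\binom nm\le(2R+1)(D+2)^2 .$$

Since $R\le66n^2$, this gives $D\ge2^{J/3}$ for large $J$. ∎

### 3.6 Remarks on the Scope of the Results

1. In the hard instances, Lemma 3.1 shows directly that all queues other than the test queue are stable, even when the test queue is saturated. The only quantity at issue is the stationary probability $\Theta$, which is of the kind that appears in Szpankowski's condition [3]. Steps 2 and 3 of Section 3.4 show that computing it to a prescribed number of bits, given in unary, is #P-hard.

2. The item rates, the quantity $1-p_0$ and the margin $\delta$ are exponentially small in a polynomial of $L$. The theorems say nothing about fixed $J$ or about margins that are inverse polynomial in $J$. They are consistent with the asymptotic exactness of the mean-field region [8].

3. The results concern the region for a given $p$. They do not address the union of these regions over all $p$, which Anantharam [20] determined for a particular correlated arrival law.

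## 4 Conclusion

We have shown that the stability boundary of slotted Aloha with independent Bernoulli, Poisson or geometric arrivals can encode the number of solutions of a subset-sum problem. As a result, deciding stability is #P-hard when the number of queues is part of the input and the parameters are given in binary. Algebraic descriptions of exponentially fine accuracy must also have exponential size. Unless P = NP, every efficiently computable sufficient condition, including those obtained from Foster-Lyapunov criteria, must miss some stable systems. The natural remaining question is whether the boundary can be located to relative accuracy $\delta$ in time polynomial in $1/\delta$ and the input length.

## References

[1] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Problems of Information Transmission*, 15(4), 1979.

[2] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Transactions on Information Theory*, 34(5), 1988.

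[3] W. Szpankowski, "Stability conditions for some distributed systems: buffered random access systems," *Advances in Applied Probability*, 26(2), 1994.

[4] S. Borst, M. Jonckheere and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dynamic Systems*, 18, 2008.

[5] W. Luo and A. Ephremides, "Stability of N interacting queues in random-access systems," *IEEE Transactions on Information Theory*, 45(5), 1999.

[6] S. C. Kompalli and R. R. Mazumdar, "On a generalized Foster-Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues," arXiv:0906.0958, 2009.

[7] Z. Rosberg, "A positive recurrence criterion associated with multidimensional queueing processes," *Journal of Applied Probability*, 17(3), 1980.

[8] C. Bordenave, D. McDonald and A. Proutière, "Asymptotic stability region of slotted Aloha," *IEEE Transactions on Information Theory*, 58(9), 2012.

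[9] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Mathematics of Operations Research*, 27(2), 2002.

[10] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, 19(5), 2009.

[11] G. Louth, M. Mitzenmacher and F. Kelly, "Computational complexity of loss networks," *Theoretical Computer Science*, 125(1), 1994.

[12] G. Hooghiemstra, M. Keane and S. van de Ree, "Power series for stationary distributions of coupled processor models," *SIAM Journal on Applied Mathematics*, 48(5), 1988.

[13] M. I. Reiman and B. Simon, "Open queueing systems in light traffic," *Mathematics of Operations Research*, 14(1), 1989.

[14] E. Altman, K. E. Avrachenkov and R. Núñez-Queija, "Perturbation analysis for denumerable Markov chains with application to queueing models," *Advances in Applied Probability*, 36(3), 2004.

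[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, 58(3), 1962.

[16] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM Journal on Computing*, 8(3), 1979.

[17] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, *Introduction to Algorithms*, 3rd ed., MIT Press, 2009.

[18] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?," *Journal of Computer and System Sciences*, 63(4), 2001.

[19] M. E. Dyer and A. M. Frieze, "On the complexity of computing the volume of a polyhedron," *SIAM Journal on Computing*, 17(5), 1988.

[20] V. Anantharam, "The stability region of the finite-user slotted ALOHA protocol," *IEEE Transactions on Information Theory*, 37(3), 1991.
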